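# A Short Proof of Reduced Basis Error Bounds for Quadratic Cost Functionals and Their Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Certified trust region methods with reduced basis surrogates require computable bounds on the errors in the cost and in its gradient. Qian, Grepl, Veroy, and Willcox obtained such bounds for quadratic costs constrained by linear coercive elliptic and parabolic equations, discretized by finite elements and, in time, by the backward Euler scheme with zero initial data. We prove their four bounds by one short argument. The gradient bound comes from differentiating the error identity for the cost with respect to the parameter while the approximate state and adjoint are held fixed. No estimate of the adjoint error is needed, and one coercivity inequality covers both types of equation. The argument applies to arbitrary approximate states and adjoints and slightly sharpens the parabolic gradient bound. We also restore a factor missing from the published parabolic gradient formula, and we prove the corresponding inequality both with and without it.

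**Key words.** reduced basis methods, a posteriori error bounds, PDE-constrained optimization, adjoint methods, trust region methods

**AMS subject classifications.** 49K20, 65K10, 65M15, 65N15

## 1. Introduction.

When an optimization problem is constrained by a partial differential equation (PDE), most of the computing time usually goes into solving that equation at one parameter after another. A reduced basis (RB) surrogate [13] lowers this cost, but the optimizer must then know how far the surrogate's values and gradients can be trusted. Yue and Meerbergen [16] developed a trust region convergence theory based on error bounds for these two quantities. Qian, Grepl, Veroy, and Willcox [12] supplied rigorous bounds for quadratic costs and linear coercive equations. Their main result has four parts: cost and gradient bounds for elliptic problems [12, Theorems 4 and 5] and for time-discrete parabolic problems [12, Theorems 9 and 10]. These four bounds are our subject. The convergence theory, which [12] takes from [16], is not revisited.

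The proof in [12] first estimates the errors in the state and in the adjoint. It then derives an identity for the cost error and, separately, subtracts the exact and approximate adjoint formulas for the gradient. All of this is done a second time for parabolic problems, using the energy estimate of [4] and a further energy estimate backward in time. Keil et al. [7] refine the elliptic theory by correcting the cost, and also use an adjoint error bound. Klein and Ohlberger [8, Lemma 3.3 and Theorem 3.4] restate the parabolic bounds in a space-time norm and refer to [12] for the proofs. Adjoint error estimates likewise appear in the earlier elliptic analysis [10] and in the recent work [9]. A different family of gradient bounds avoids the adjoint but requires an approximate sensitivity for each parameter [3, 5].

We use three classical ideas. The first is the dual-weighted residual identity for an output [2, 11], which for the present cost appears in [12, proof of Theorem 4 and (69)]. The second is the positivity of the space-time form of the backward Euler scheme, familiar from discontinuous Galerkin time stepping [14, Chapter 12]; see [15] for space-time methods in RB error estimation. The third is the sensitivity equation [6, section 1.6]. Our observation, which we have not seen elsewhere, is that the gradient bounds of [12] follow from the *derivative* of the cost identity. The sensitivity occurs only inside the proof and is never computed or approximated. A related qualitative fact is that two-sided interpolatory projections reproduce parameter gradients [1].

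With the setting fixed in section 2, the paper makes two contributions.

1. Subsection 3.2 proves one theorem that bounds the cost and gradient errors for both types of equation. Its proof consists of one stability inequality, one identity, and the derivative of that identity. It uses neither the exact adjoint nor the adjoint formula for the exact gradient.
2. Subsections 3.3 and 3.4 read off the four bounds of [12] with the same or smaller right-hand sides. As in the proofs of [12], the "RB gradient" is the adjoint expression evaluated at the RB solutions. The missing factor in the parabolic formula is explained in Remark 6.

No result from the literature is used in the proofs.

## 2. Problem formulation.

We state the two problems in a common form.

### 2.1. Preliminaries.

Let $X$ be a finite-dimensional real Hilbert space, such as a finite element space, and let $\mathcal D\subset\mathbb R^P$ be the parameter set. Fix $K\ge1$, $\Delta t>0$, and $\lambda\in\mathbb R$. We are given bilinear forms $a(\cdot,\cdot;\mu)$, $m$, and $d$ on $X$, linear forms $f^k(\cdot;\mu)$ and $\ell^k$ for $1\le k\le K$, and a real function $\mathcal R(\mu)$.

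We assume that $a$, $f^k$, and $\mathcal R$ are continuously differentiable in $\mu$ near $\mathcal D$, and we denote partial derivatives by a subscript $\mu_i$. The forms $m$, $d$, and $\ell^k$ do not depend on $\mu$. Both $m$ and $d$ are symmetric, and $m$ is positive semidefinite. For $\mu\in\mathcal D$, let the constants $\alpha=\alpha(\mu)>0$, $\gamma_i=\gamma_i(\mu)$, and $\gamma_d$ satisfy, for all $w,v\in X$,

$$
a(v,v;\mu)\ge\alpha\|v\|_X^2,\qquad
|a_{\mu_i}(w,v;\mu)|\le\gamma_i\|w\|_X\|v\|_X,\qquad
|d(w,v)|\le\gamma_d\|w\|_X\|v\|_X. \tag{1}
$$

These assumptions hold in [12], with $\alpha=\alpha_{LB}(\mu)$ and $\gamma_i=\gamma^{UB}_{a_{\mu_i}}(\mu)$. We do not need symmetry of $a$ or affine parameter dependence.

### 2.2. Elliptic and parabolic PDE-constrained optimization.

The state $u(\mu)=(u^1,\dots,u^K)$ solves

$$
\frac{m(u^k-u^{k-1},v)}{\Delta t}+a(u^k,v;\mu)=f^k(v;\mu)\quad\forall v\in X,\ 1\le k\le K,\qquad u^0=0, \tag{2}
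$$

and the cost to be minimized is

$$
J(\mu)=\Delta t\sum_{k=1}^K\big[d(u^k,u^k)+\ell^k(u^k)\big]+\lambda\mathcal R(\mu). \tag{3}
$$

The associated adjoint (dual) equation is

$$
\frac{m(v,p^k-p^{k+1})}{\Delta t}+a(v,p^k;\mu)=2d(u^k,v)+\ell^k(v)\quad\forall v\in X,\ 1\le k\le K,\qquad p^{K+1}=0. \tag{4}
$$

The parabolic problem of [12] has $\ell^k=\ell$ and $f^k=y(t^k)f$, where $y$ is a given input and $t^k=k\Delta t$. The elliptic problem is the case $K=1$, $\Delta t=1$, $m=0$.

### 2.3. Space-time notation.

Equip $V=X^K$ with the norm $\|v\|=(\Delta t\sum_k\|v^k\|_X^2)^{1/2}$. A functional $G(v)=\Delta t\sum_kG^k(v^k)$ then has dual norm $\|G\|_*=(\Delta t\sum_k\|G^k\|_{X'}^2)^{1/2}$. Define

$$
B(w,v;\mu)=\Delta t\sum_{k=1}^Ka(w^k,v^k;\mu)+\sum_{k=1}^Km(w^k,v^k)-\sum_{k=2}^Km(w^{k-1},v^k), \tag{5}
$$

$$
D(w,v)=\Delta t\sum_{k=1}^Kd(w^k,v^k),\quad
L(v)=\Delta t\sum_{k=1}^K\ell^k(v^k),\quad
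F(v;\mu)=\Delta t\sum_{k=1}^Kf^k(v^k;\mu). \tag{6}
$$

We omit the parameter when it is clear. Only the first sum in (5) depends on it, so (1) and the Cauchy–Schwarz inequality give

$$
|B_{\mu_i}(w,v)|\le\gamma_i\|w\|\|v\|,\qquad |D(w,v)|\le\gamma_d\|w\|\|v\|. \tag{7}
$$

With $j(w)=D(w,w)+L(w)$, equations (2) and (3) become

$$
B(u,\cdot)=F,\qquad J=j(u)+\lambda\mathcal R. \tag{8}
$$

## 3. Reduced basis method.

We now define the approximate cost and gradient and bound their errors.

### 3.1. Approximation.

At a given $\mu$, the RB state $u_N$ is the Galerkin solution of (2) in a subspace $X_N^{\rm pr}\subset X$. The RB adjoint $p_N$ is the Galerkin solution of (4), with $u_N$ in place of $u$, in a subspace $X_N^{\rm du}\subset X$. We make no use of the Galerkin property, so from now on $u_N$ and $p_N$ may be any elements of $V$. The approximate cost and gradient are

$$
J_N=j(u_N)+\lambda\mathcal R(\mu), \tag{9}
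$$

$$
g_i=F_{\mu_i}(p_N)-B_{\mu_i}(u_N,p_N)+\lambda\mathcal R_{\mu_i}(\mu),\qquad 1\le i\le P. \tag{10}
$$

The vector $g$ is written $\nabla_\mu J_N$ in [12]. We use another symbol because it need not be the derivative of the RB cost when $X_N^{\rm pr}\ne X_N^{\rm du}$, as pointed out in [7].

### 3.2. A posteriori error estimation.

The bounds involve the same residuals as in [12].

**Definition 1.** *With $u_N^0=0$ and $p_N^{K+1}=0$, set, for $v\in X$,*

$$
r^k_{\rm pr}(v)=f^k(v)-a(u_N^k,v)-\tfrac1{\Delta t}\,m(u_N^k-u_N^{k-1},v), \tag{11}
$$

$$
r^k_{\rm du}(v)=2d(u_N^k,v)+\ell^k(v)-a(v,p_N^k)-\tfrac1{\Delta t}\,m(v,p_N^k-p_N^{k+1}). \tag{12}
$$

*For $v\in V$, set $r_{\rm pr}(v)=\Delta t\sum_kr_{\rm pr}^k(v^k)$ and $r_{\rm du}(v)=\Delta t\sum_kr_{\rm du}^k(v^k)$.*

Collecting the terms of $B(u_N,v)$ and $B(v,p_N)$ that contain $v^k$ shows that

$$
r_{\rm pr}(v)=F(v)-B(u_N,v),\qquad r_{\rm du}(v)=2D(u_N,v)+L(v)-B(v,p_N). \tag{13}
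$$

We need one stability estimate.

**Lemma 2.** *Let $\mu\in\mathcal D$ and $G\in V'$. The equation $B(z,\cdot\,;\mu)=G$ has a unique solution $z\in V$, and $\alpha\|z\|\le\|G\|_*$.*

*Proof.* By the Cauchy–Schwarz inequality, $\sum_{k=2}^Km(z^{k-1},z^k)\le\sum_{k=1}^Km(z^k,z^k)$. Any solution therefore satisfies $\alpha\|z\|^2\le B(z,z)=G(z)\le\|G\|_*\|z\|$. This gives the estimate and uniqueness, and existence follows because $V$ is finite-dimensional. ∎

The main result follows.

**Theorem 3.** *Under the assumptions of subsection 2.1, let $\mu\in\mathcal D$ and $u_N,p_N\in V$. Put*

$$
\delta_{\rm pr}=\frac{\|r_{\rm pr}\|_*}{\alpha},\qquad
\delta_{\rm du}=\frac{\|r_{\rm du}\|_*+2\gamma_d\delta_{\rm pr}}{\alpha}. \tag{14}
$$

*Then*

$$
|J(\mu)-J_N|\le\|r_{\rm du}\|_*\,\delta_{\rm pr}+\gamma_d\,\delta_{\rm pr}^2+|r_{\rm pr}(p_N)|, \tag{15}
$$

*and, for $1\le i\le P$,*

$$
|J_{\mu_i}(\mu)-g_i|\le\|F_{\mu_i}\|_*\,\delta_{\rm du}+\gamma_i\big(\delta_{\rm pr}\delta_{\rm du}+\delta_{\rm pr}\|p_N\|+\|u_N\|\delta_{\rm du}\big). \tag{16}
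$$

*Proof.* Hold the vectors $u_N$ and $p_N$ fixed, and let the parameter vary near $\mu$. By Lemma 2 and Cramer's rule, $e=u-u_N$ is a differentiable function of the parameter there. At every such parameter, (8) and (13) give

$$
B(e,\cdot)=r_{\rm pr} \tag{17}
$$

and

$$
\begin{aligned}
J-j(u_N)-\lambda\mathcal R&=2D(u_N,e)+L(e)+D(e,e)\\
&=r_{\rm du}(e)+r_{\rm pr}(p_N)+D(e,e),
\end{aligned} \tag{18}
$$

where the last step uses $B(e,p_N)=r_{\rm pr}(p_N)$. At $\mu$, Lemma 2 applied to (17) yields $\|e\|\le\delta_{\rm pr}$. Hence (18) and (7) prove (15).

Now differentiate (17) and (18) in the $i$th parameter at $\mu$, writing a prime for this derivative. By (13), we have $r_{\rm pr}'=F'-B'(u_N,\cdot)$ and $r_{\rm du}'=-B'(\cdot,p_N)$. In particular, $g_i=r_{\rm pr}'(p_N)+\lambda\mathcal R'$. The two derivatives thus read

$$
B(e',\cdot)=F'-B'(u_N+e,\cdot), \tag{19}
$$

$$
J'-g_i=r_{\rm du}(e')+2D(e,e')-B'(e,p_N). \tag{20}
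$$

From (20), (7), and (14),

$$
|J'-g_i|\le\delta_{\rm du}\,\alpha\|e'\|+\gamma_i\delta_{\rm pr}\|p_N\|.
$$

Lemma 2 applied to (19) gives $\alpha\|e'\|\le\|F'\|_*+\gamma_i(\|u_N\|+\delta_{\rm pr})$, and (16) follows. ∎

Squaring (16) and summing over $i$ bounds the Euclidean norm of $\nabla_\mu J-g$ by the Euclidean norm of the vector of right-hand sides. This is the form used in [12, (28) and (43)], so below we state only componentwise bounds.

The adjoint formula for the exact gradient, which is an input to the proof in [12], is here a by-product. The matrix of (4) is the transpose of that of (2), so the exact adjoint $p$ exists. For $(u_N,p_N)=(u,p)$ both residuals vanish, and (16) says that $g=\nabla_\mu J$.

### 3.3. Elliptic problems.

Here the bounds need no translation.

**Corollary 4** ([12, Theorems 4 and 5])**.** *Let $a(u,v;\mu)=f(v;\mu)$ for all $v\in X$, and let $J=d(u,u)+\ell(u)+\lambda\mathcal R$, with data as in subsection 2.1. Then (15) and (16) hold with $F=f$, $\|\cdot\|=\|\cdot\|_X$, and $\|\cdot\|_*=\|\cdot\|_{X'}$.*

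*Proof.* Take $K=1$, $\Delta t=1$, and $m=0$ in Theorem 3. ∎

In this case $\delta_{\rm pr}$ and $\delta_{\rm du}$ are the quantities $\Delta_N^{\rm pr}$ and $\Delta_N^{\rm du}$ of [12], and (15) and (16) are exactly [12, (27) and (29)].

### 3.4. Parabolic problems.

Let $f^k=y(t^k)f$ and $\ell^k=\ell$, with $f$ continuously differentiable in $\mu$. The parabolic bounds of [12] are expressed through

$$
\Delta^{\rm pr}=\frac{\|r_{\rm pr}\|_*}{\sqrt\alpha},\qquad
\Delta^{\rm du}=\left(8\gamma_d^2\Big(\frac{\Delta^{\rm pr}}{\alpha}\Big)^2+\frac2\alpha\|r_{\rm du}\|_*^2\right)^{1/2}, \tag{21}
$$

denoted there by $\Delta^{\rm pr}_{N,K}$ and $\Delta^{\rm du}_{N,1}$. For real weights $\eta^1,\dots,\eta^K$, put

$$
g_i^\eta(w,q)=\Delta t\sum_{k=1}^K\big[\eta^kf_{\mu_i}(q^k)-a_{\mu_i}(w^k,q^k)\big]+\lambda\mathcal R_{\mu_i}. \tag{22}
$$

Formula (10) has $\eta^k=y(t^k)$, whereas the formulas printed in [12, (16) and (36)] have $\eta^k=1$. We cover both.

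**Corollary 5** ([12, Theorems 9 and 10])**.** *In this setting, for all $\mu\in\mathcal D$ and $u_N,p_N\in V$,*

$$
|J(\mu)-J_N|\le\|r_{\rm du}\|_*\frac{\Delta^{\rm pr}}{\sqrt\alpha}+\frac{\gamma_d}{\alpha}(\Delta^{\rm pr})^2+\Delta t\,\Big|\sum_{k=1}^Kr^k_{\rm pr}(p_N^k)\Big|. \tag{23}
$$

*For any weights $\eta^k$ and $1\le i\le P$,*

$$
\begin{aligned}
|g_i^\eta(u,p)-g_i^\eta(u_N,p_N)|\le{}&\Big(\Delta t\sum_{k=1}^K\|\eta^kf_{\mu_i}\|_{X'}^2\Big)^{1/2}\frac{\Delta^{\rm du}}{\sqrt\alpha}+\frac{\gamma_i}{\alpha}\Delta^{\rm pr}\Delta^{\rm du}\\
&+\frac{\gamma_i}{\sqrt\alpha}\big(\Delta^{\rm pr}\|p_N\|+\Delta^{\rm du}\|u_N\|\big).
\end{aligned} \tag{24}
$$

*For $\eta^k=y(t^k)$, the left-hand side of (24) is $|J_{\mu_i}(\mu)-g_i|$.*

*Proof.* Since $(s+t)^2\le2s^2+2t^2$, definitions (14) and (21) give

$$
\delta_{\rm pr}=\Delta^{\rm pr}/\sqrt\alpha,\qquad\delta_{\rm du}\le\Delta^{\rm du}/\sqrt\alpha. \tag{25}
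$$

Thus (15) is (23), and (16) gives (24) for $\eta^k=y(t^k)$, where $g_i^\eta(u,p)=J_{\mu_i}(\mu)$ as noted after Theorem 3.

For other weights, fix $\mu$ and apply the same reasoning to the problem with parameter $\nu$ and sources

$$
y(t^k)f(\cdot\,;\mu)+\eta^k\big(f(\cdot\,;\nu)-f(\cdot\,;\mu)\big).
$$

At $\nu=\mu$ the state, adjoint, and residuals are unchanged, and the source derivatives are $\eta^kf_{\mu_i}$. ∎

Inequality (23) is [12, (42)] with an absolute value on the left, and (24) with $\eta^k=1$ is [12, (44)]. By (25), the factor $\delta_{\rm du}$ in Theorem 3 is never larger than its counterpart in [12]. It is strictly smaller unless $\|r_{\rm du}\|_*=2\gamma_d\delta_{\rm pr}$.

*Remark 6.* The two choices of weights give the same formula if $y\equiv1$ or if $f$ is independent of $\mu$, as in the thermal fin problem of [12]. In general, the factor $y(t^k)$ is needed to obtain the derivative of $J$. For example, take $X=\mathbb R$, $K=\Delta t=1$, $\mu\in[1,2]$, $y=0$, and

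$$
m(w,v)=d(w,v)=wv,\qquad a(w,v;\mu)=\mu wv,\qquad f(v;\mu)=\mu v,\qquad \ell(v)=v.
$$

Then $u=0$, $J=\lambda\mathcal R$, and $p=1/(1+\mu)$, so (22) with $\eta^1=1$ exceeds $J'$ by $1/(1+\mu)$. Hence [12, Theorem 10] must be read either with the factor restored or, as in its proof, as a bound on the difference of the two printed expressions. Corollary 5 proves both statements.

## 4. Conclusions.

For quadratic costs with linear coercive elliptic or backward Euler parabolic constraints, the four bounds of [12] follow from the identity (18), its derivative (20), and two applications of Lemma 2. For the elliptic cost bound alone, our argument is the known one in compressed form. The simplification lies in the rest of the result:

- The two adjoint error estimates and the adjoint formula for the exact gradient are no longer prerequisites.
- The forward and backward parabolic energy arguments, with their weighted Young inequalities, are replaced by the Cauchy–Schwarz inequality in Lemma 2.
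- The two cost derivations and the two gradient derivations become one identity and one use of the product rule.

Because the estimators of [12] are recovered, their offline-online evaluation and their use in the trust region algorithm are unchanged.

## Appendix A. State and adjoint error bounds.

The auxiliary estimates [12, Lemmas 3 and 8] were not used above. They are of independent interest and also follow quickly from (5). Let

$$
E(v)^2=m(v^1,v^1)+m(v^K,v^K)+\Delta t\sum_{k=1}^Ka(v^k,v^k).
$$

Expanding the squares shows that

$$
2B(v,v)=E(v)^2+\Delta t\sum_{k=1}^Ka(v^k,v^k)+\sum_{k=2}^Km(v^k-v^{k-1},v^k-v^{k-1}).
$$

If $B(v,v)=G(v)$ for some $G\in V'$, it follows that

$$
E(v)^2\le2\|G\|_*\|v\|-\alpha\|v\|^2\le\|G\|_*^2/\alpha.
$$

Apply this to $B(e,\cdot)=r_{\rm pr}$ and to $B(\cdot,p-p_N)=r_{\rm du}+2D(e,\cdot)$, the latter being a consequence of (4) and (13). The result is

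$$
E(u-u_N)\le\sqrt\alpha\,\delta_{\rm pr}=\Delta^{\rm pr},\qquad
E(p-p_N)\le\sqrt\alpha\,\delta_{\rm du}\le\Delta^{\rm du}.
$$

Since $E$ dominates $\sqrt\alpha\,\|\cdot\|$ and both energy norms in [12, (40) and (41)], these two inequalities contain both lemmas.

## References

[1] U. Baur, C. Beattie, P. Benner, and S. Gugercin, *Interpolatory projection methods for parameterized model reduction*, SIAM J. Sci. Comput., 33 (2011), pp. 2489–2518.

[2] R. Becker and R. Rannacher, *An optimal control approach to a posteriori error estimation in finite element methods*, Acta Numer., 10 (2001), pp. 1–102.

[3] M. Dihlmann and B. Haasdonk, *Certified PDE-constrained parameter optimization using reduced basis surrogate models for evolution problems*, Comput. Optim. Appl., 60 (2015), pp. 753–787.

[4] M. A. Grepl and A. T. Patera, *A posteriori error bounds for reduced-basis approximations of parametrized parabolic partial differential equations*, M2AN Math. Model. Numer. Anal., 39 (2005), pp. 157–181.

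[5] S. Halilovic and O. Heinzel, *Certifying Physics-Informed Surrogates for PDE-Constrained Optimization*, preprint, arXiv:2612.36920, 2026.

[6] M. Hinze, R. Pinnau, M. Ulbrich, and S. Ulbrich, *Optimization with PDE Constraints*, Springer, 2009.

[7] T. Keil, L. Mechelli, M. Ohlberger, F. Schindler, and S. Volkwein, *A non-conforming dual approach for adaptive trust-region reduced basis approximation of PDE-constrained parameter optimization*, ESAIM Math. Model. Numer. Anal., 55 (2021), pp. 1239–1269.

[8] B. Klein and M. Ohlberger, *Multi-fidelity Learning of Reduced Order Models for Parabolic PDE Constrained Optimization*, preprint, arXiv:2503.21252, 2025.

[9] H. G. Macedo and L. F. Bueno, *Inexact Adjoint Gradients and Directional Tolerances for Full-Potential Airfoil Optimization*, preprint, arXiv:2605.17599, 2026.

[10] A. Manzoni and S. Pagani, *A Certified Reduced Basis Method for PDE-Constrained Parametric Optimization Problems by an Adjoint-Based Approach*, MOX Report 35/2015, Politecnico di Milano, 2015.

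[11] N. A. Pierce and M. B. Giles, *Adjoint recovery of superconvergent functionals from PDE approximations*, SIAM Rev., 42 (2000), pp. 247–264.

[12] E. Qian, M. Grepl, K. Veroy, and K. Willcox, *A certified trust region reduced basis approach to PDE-constrained optimization*, SIAM J. Sci. Comput., 39 (2017), pp. S434–S460.

[13] G. Rozza, D. B. P. Huynh, and A. T. Patera, *Reduced basis approximation and a posteriori error estimation for affinely parametrized elliptic coercive partial differential equations*, Arch. Comput. Methods Eng., 15 (2008), pp. 229–275.

[14] V. Thomée, *Galerkin Finite Element Methods for Parabolic Problems*, 2nd ed., Springer, Berlin, 2006.

[15] K. Urban and A. T. Patera, *An improved error bound for reduced basis approximation of linear parabolic problems*, Math. Comp., 83 (2014), pp. 1599–1615.

[16] Y. Yue and K. Meerbergen, *Accelerating optimization of parametric linear systems by model order reduction*, SIAM J. Optim., 23 (2013), pp. 1344–1370.
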